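# Distribution-adapting algorithm for semi-bandits and the price of going beyond the covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic combinatorial semi-bandits with $n$ arms, at most $m$ of which are played per round, when nothing is known about the dependence between the bounded outcomes. Perrault, Perchet and Valko (2020) set the goal of adapting to the joint distribution, and proposed the covariance matrix as the measure of difficulty. We determine how far this goal can be reached.

The optimal coefficient of $\log T$ in the regret is the limit of a hierarchy of programs, whose level $k$ involves moments up to order $k$. One algorithm attains it on every nondegenerate instance. For sparse binary outcomes, the additive term of its finite-time bound has a fixed degree in $n$.

We then prove two barriers, both for the problem where any set of at most $m$ arms may be played. First, moments of order below $m$ do not determine the optimal coefficient within any factor, and approaching it can require $\log T=n^{\Omega(m)}$. Second, for binary outcomes and $m=2$, the mean and covariance do determine it, but approximating it within $n^{1-\varepsilon}$ is NP-hard. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, efficient policies lose this factor against an inefficient one at a polynomial horizon.

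## 1. Introduction

A learning algorithm should exploit the regularities of its data without being told what to look for. We ask how far this is possible in *stochastic semi-bandits*, where the regularities lie in the dependence between outcomes.

In a multi-armed bandit, an agent repeatedly plays one of $n$ arms and observes its random outcome. Its *regret* $R_T$ is the expected reward lost in $T$ rounds by not always playing the best arm. For bounded outcomes, adaptivity is well understood. Each instance has an optimal coefficient of $\log T$ (Burnetas and Katehakis, 1996), and one efficient algorithm attains it (Honda and Takemura, 2010).

In a semi-bandit, the agent plays a set $A$ from a family $\mathcal A$ of subsets of $[n]$, each of size at most $m$. It observes the outcomes $(X_i)_{i\in A}$ and earns their sum. The joint law of $\mathbf X$ now matters. Perrault et al. (2020) made adaptivity to this law their objective, and argued that the covariance matrix $\boldsymbol\Sigma$ is the pertinent parameter. When the smallest gap $\Delta$ is small, their algorithm ESCB-C has asymptotic regret of order

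$$
\frac{\log^2(m+1)\log T}{\Delta}\sum_{i\in[n]}\max_{A\in\mathcal A,\ i\in A}\sum_{j\in A}0\vee\Sigma_{ij}. \tag{1}
$$

**Results and limitations of the results of Perrault et al. (2020).** Three questions remain.

(i) Bound (1) is shown to be nearly tight for disjoint actions and nonnegative covariances. What is the optimal regret of a given instance?

(ii) The matching lower bound uses Gaussian outcomes. Can dependence of higher order reduce the regret, and how long does it take to learn?

(iii) The computational difficulties of ESCB-C come from the size of $\mathcal A$. Is adaptivity itself tractable when $\mathcal A$ is small?

**Contributions.** We answer all three.

For (i), we express the optimal coefficient as the price of the cheapest *certificate* that an action is optimal (Theorem 1). One algorithm competes with all certificates in finite time (Theorem 3), and is therefore asymptotically optimal. For $s$-sparse binary outcomes, certificates of degree $s+1$ suffice (Corollary 2).

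For (ii), we give $(m-1)$-wise independent instances whose optimal coefficient is $O(n/\sqrt\Delta)$, against $\Omega(1/\Delta)$ under full independence. This gain cannot be realized uniformly before $\log T=n^{\Omega(m)}$ (Theorem 2). Our upper bound has the same form.

For (iii), the answer is negative with only two binary arms per round (Theorem 4). There are then $O(n^2)$ actions, and the best action for given means is found by sorting. The hard part is deciding when one has explored enough.

**Prior work on stochastic semi-bandits.** Kveton et al. (2015) treat worst-case dependence, and Degenne and Perchet (2016) assume a known sub-Gaussian matrix. Zhou et al. (2024) add gap-free guarantees to the covariance-adaptive approach. For independent outcomes, optimal coefficients go back to Anantharam et al. (1987) and Combes et al. (2015). Cuvelier et al. (2021) compute them in polynomial time for independent Gaussians and many action spaces.

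Verma and Hanawal (2021) use control variates in bandits, and nonlinear corrections from known marginals are classical in statistics (Bickel et al., 1991). Simchowitz et al. (2016) hide a parity among independent arms to make a *nonlinear* reward hard to optimize. We borrow this device. Our reward is linear, and the parity hides a cheaper way to explore.

**Instance-optimal learning.** Our asymptotic lower bound is that of Graves and Lai (1997). General algorithms attain it under regularity conditions on the model (Dong and Ma, 2023; Wagenmaker and Foster, 2023; Van Parys and Golrezaei, 2024). The last of these works also uses convex duality, and the second studies the cost of learning an optimal allocation.

Our algorithm has the three phases of Lattimore and Szepesvári (2017). Its tests use the duality between bets and reverse information projections (Grünwald et al., 2024; Larsson et al., 2025). The hardness of correlation polytopes (Pitowsky, 1991) lies behind Theorem 4. What we add is the moment hierarchy, its finite-time guarantee without bounds on likelihood ratios, and the two barriers.

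## 2. Some technical background

Let $\mathcal X$ be $\{0,1\}$ or $[0,1]$, and let $n\ge2$. Outcome vectors are i.i.d. from an arbitrary unknown law $P$ on $\mathcal X^n$. Arm $i$ has a known cost $b_i\in[0,1]$, as in the assortment experiment of Perrault et al. (2020). The usual model is $\mathbf b=0$.

The value of $A$ under a law $Q$ is $v_A(Q)=\sum_{i\in A}(\mathbb E_QX_i-b_i)$, and $Q_A$ is the marginal of $Q$ on $A$. The gap of $A$ is $\Delta(A)=\max_Bv_B(P)-v_A(P)\le2m$. We write $\Delta$ for the smallest positive gap, capped at $1$. If $N_A$ counts the plays of $A$, then $R_T=\sum_A\Delta(A)\,\mathbb EN_A$. The symbol $\lesssim$ hides universal constants.

Policies may know $T\ge2$. A policy is *consistent* if $R_T=o(T^a)$ for every law and every $a>0$. It is *safe at horizon $T$* if $R_T\le T^{2/3}$ for every law. We use the following guarantee for CUCB, valid for every law (Kveton et al., 2015; Wang and Chen, 2017):

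$$
R_T\lesssim U_T\triangleq\min\left\{\frac{nm\log T}{\Delta},\ \sqrt{nmT\log T}+nm\right\}. \tag{2}
$$

Costs are handled by padding actions to size $m$ with null arms and rescaling.

Exact optimality needs two generic conditions.

**Assumption 1.** The optimal action $A^*$ is unique.

**Assumption 2.** Let $P^+$ be the law of $\mathbf X$ after all coordinates outside $A^*$ are set to $1$. Then $\gamma\triangleq1\wedge\min_{B\ne A^*}|v_B(P^+)-v_{A^*}(P^+)|$ is positive.

In a standard bandit, Assumption 2 says that the best mean is below $1$.

## 3. Lower bound

### 3.1 The optimal coefficient

Let $\mathrm{Alt}(P)$ be the set of laws $Q$ with $Q_{A^*}=P_{A^*}$ under which $A^*$ is not optimal. With $0\cdot\infty=0$, define

$$
\mathcal C^*(P)=\inf_{\alpha\ge0}\Big\{\sum_{A\ne A^*}\alpha_A\Delta(A):\ \sum_{A\ne A^*}\alpha_A\mathrm{KL}(P_A\|Q_A)\ge1\ \text{ for all }Q\in\mathrm{Alt}(P)\Big\}. \tag{3}
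$$

A dual description shows which features of $P$ enter (3).

**Definition 1.** A *certificate* consists of an action $A^\circ$, a distribution $\pi$ on $\mathcal A$, and polynomials $f_{B,A}$ in the variables $(x_i)_{i\in A}$, indexed by actions $B\ne A^\circ$ and $A$. We require, for each $B\neq A^\circ$,

$$
\sum_A\pi_A\,\mathbb E_Q\,e^{f_{B,A}(\mathbf X)}\le1\quad\text{for every law }Q\text{ with }v_B(Q)\ge v_{A^\circ}(Q). \tag{4}
$$

Its *degree* is the largest degree of these polynomials, and its *size* is the largest $\ell_1$-norm of their coefficients. Polynomials are multilinear when $\mathcal X=\{0,1\}$.

Thus $e^{f_{B,A}}$ is a bet that cannot be profitable if $B$ is as good as $A^\circ$. The growth rate and the regret rate of a certificate are

$$
G=\min_{B\ne A^\circ}\sum_A\pi_A\,\mathbb E_Pf_{B,A}(\mathbf X),\qquad D=\sum_A\pi_A\big(v_{A^\circ}(P)-v_A(P)\big).
$$

If $G>0$, Jensen's inequality and (4) show that $A^\circ$ is the unique optimal action. We then call $D/G$ the *price* of the certificate.

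Let $\mathcal C_k(P)$ be the infimum of the prices in degree at most $k$. It depends only on the moments of $P$ up to order $k$. In particular, $\mathcal C_2$ depends only on the mean and covariance.

**Theorem 1.** *Under Assumption 1, every consistent policy satisfies*

$$
\liminf_{T\to\infty}\frac{R_T}{\log T}\ge\mathcal C^*(P).
$$

*Under Assumptions 1 and 2, $\mathcal C_k(P)$ decreases to $\mathcal C^*(P)$ as $k\to\infty$.*

The proof is in Appendix A. The second claim rests on a quantitative statement.

**Lemma 1.** *Under Assumptions 1 and 2, for each $\varepsilon\in(0,1]$, some certificate has price at most $\mathcal C^*(P)+\varepsilon$. If $\mathcal X=\{0,1\}$, it can be chosen with $G\ge1/\Lambda$ and $|f_{B,A}|\le\Lambda$ on the cube, where $\Lambda=(n/(\varepsilon\Delta\gamma))^c$ and $c$ is universal.*

For binary outcomes, linear programming duality makes (4) equivalent to the existence of $\lambda_B\ge0$ with

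$$
\sum_A\pi_Ae^{f_{B,A}(\mathbf x)}\le1+\lambda_B\Big(\sum_{i\in A^\circ}(x_i-b_i)-\sum_{i\in B}(x_i-b_i)\Big)\quad\text{for all }\mathbf x\in\{0,1\}^n.
$$

Like a Bell inequality, this relates quantities that are never observed together, using only the existence of a joint law.

### 3.2 Beyond the covariance

**Theorem 2.** *Let $m=2h+1\ge3$, $n\ge2m$ and $0<\Delta\le1/(16m^2)$. Let $\mathcal X=\{0,1\}$, and let $\mathcal A$ consist of all sets of at most $m$ arms. Write $P_0$ for the uniform law. There are costs and a family of laws $(P_S)$, all with smallest gap $\Delta$ and margin $\gamma\ge\Delta$, such that:*

*(a) Each $P_S$ has the same moments as $P_0$ up to order $m-1$, but*

$$
\mathcal C^*(P_S)\le\frac{3n}{\sqrt\Delta},\qquad\mathcal C^*(P_0)\ge\frac1{16\Delta}.
$$

*(b) Every policy that is safe at a horizon $T\ge\Delta^{-12}$ satisfies, on some $P_S$,*

$$
R_T\ge\frac\Delta2\left\lfloor\min\left\{\frac{\log T}{256\Delta^2},\ \frac14\binom{n-m-1}{h}\right\}\right\rfloor.
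$$

The proof is in Appendix B. One arm is a close rival of the optimal arms, and its outcome equals their parity. This relation involves $m+1$ arms, so no action reveals it. However, it is the sum of two parity checks, each of which fits in an action. Verifying that a check fails with probability less than $\Delta$ takes about $1/\Delta$ rounds. Estimating the rival's mean directly takes about $1/\Delta^2$.

By (a), no function of the mean and covariance is within a bounded factor of the optimal coefficient, even for fixed $n$ and $m$.

To read (b), take $\Delta=n^{-4}$. The optimal coefficient is at most $3n^3$. Yet the worst regret on the family is $\Omega(n^4\log T)$ from $T=n^{48}$ until $\log T=n^{-8}\binom{n-m-1}{h}$. For large $m$ and $n\ge m^2$, this last quantity is $n^{\Omega(m)}$.

## 4. Main algorithm and the guarantees

The algorithm estimates as many moments as it can afford, selects the certificate that looks cheapest, and tests it. Condition (4) does not involve $P$. Poor estimates can therefore waste rounds, but they cannot invalidate the test.

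A monomial is *observable* if one action contains all its variables. Its *parents* are obtained by dividing it by one of its variables. We skip monomials that have a negligible parent, as in the Apriori algorithm (Agrawal and Srikant, 1994).

> **Algorithm 1**
>
> Set $L=\log T$, $r=\lfloor L^{1/24}\rfloor$ and $\tau=r^{-6}$. If $r<n$, go to step 3.
>
> **1. Estimation.** The constant monomial has estimate $1$. For $j=1,\dots,r$:
> - Select the observable monomials of degree $j$ whose parents all have estimates at least $2\tau/3$.
> - If more than $3r^8$ monomials have been selected in total, end this step.
> - Estimate the mean of each selected monomial from $r^{13}$ fresh plays of an action containing its variables. Give the other monomials of degree $j$ the estimate $0$.
>
> **2. Test.** Let $\hat k$ be the last completed degree, and let $\hat G,\hat D$ be the plug-in estimates of $G,D$. A certificate is *eligible* if its degree is at most $\hat k$, its size is at most $r$, and $\hat G\ge1/r$. If there is none, go to step 3.
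> - Choose an eligible certificate that minimizes $\hat D/\hat G$ up to an additive $1/r$.
> - Play $N=\lceil(1+r^{-3})L/\hat G\rceil$ independent actions $A_t\sim\pi$.
> - If $\sum_tf_{B,A_t}(\mathbf X_t)\ge L$ for all $B\ne A^\circ$, play $A^\circ$ until round $T$.
>
> **3. Fallback.** Otherwise, run CUCB until round $T$.

Let $H_k(P)$ be the sum of the means of the observable monomials of degree at most $k$. We always have $H_k(P)\le(n+1)^k$.

**Theorem 3.** *On every law, Algorithm 1 satisfies $R_T\lesssim\log^2T+U_T$. Moreover, there is a universal constant $c$ with the following property. For every certificate of degree $k$, size $K$ and growth rate $G>0$, every $\varepsilon\in(0,1]$ and every $T$,*

$$
R_T\le\Big(\frac DG+\varepsilon\Big)\log T+\max\Big\{n,\ k,\ H_k(P),\ K,\ \frac1G,\ \frac1{\varepsilon\Delta}\Big\}^{c}.
$$

The proof is in Appendix C. The first bound makes the algorithm consistent, so Theorem 1 gives the following.

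**Corollary 1.** *For every action space and every law on $\mathcal X^n$ satisfying Assumptions 1 and 2, Algorithm 1 has $\lim_{T\to\infty}R_T/\log T=\mathcal C^*(P)$.*

Its asymptotic regret is thus never larger than that of ESCB-C or any other consistent policy. On the laws of Theorem 2, it improves by an unbounded factor on every guarantee stated through the mean and covariance alone.

## 5. Application to sparse outcomes

Suppose now that $\|\mathbf X\|_0\le s$ almost surely, for some $s\ge1$. The agent is not told $s$, nor that the outcomes are sparse. The benchmark remains (3), with all laws as alternatives.

A function of a binary $s$-sparse vector is a polynomial of degree $s$. One more degree lets a bet penalize the vectors that are not sparse.

**Corollary 2.** *Let $\mathcal X=\{0,1\}$, and let Assumptions 1 and 2 hold. If the outcomes are $s$-sparse, then $\mathcal C_{s+1}(P)=\mathcal C^*(P)$. For a universal $c$, all $\varepsilon\in(0,1]$ and all $T$, Algorithm 1 satisfies*

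$$
R_T\le\big(\mathcal C^*(P)+\varepsilon\big)\log T+\left(\frac{n(2m)^s}{\varepsilon\Delta\gamma}\right)^{c}.
$$

*Without sparsity, $\mathcal C_m(P)=\mathcal C^*(P)$, and the same bound holds with $n^m$ in place of $n(2m)^s$.*

The proof is in Appendix D. By Theorem 2, the additive term $n^{\Theta(m)}$ cannot be avoided in general. Under sparsity, the exponent of $n$ is a universal constant.

## 6. Implementation details and hardness

Step 2 of Algorithm 1 optimizes over inequalities that must hold on the whole cube. We show that this difficulty belongs to the problem.

Take $\mathcal X=\{0,1\}$, and let $\mathcal A$ consist of all sets of at most **two** arms. The mean and covariance then determine every marginal $P_A$, and hence $\mathcal C^*(P)$.

**Theorem 4.** *Fix $\varepsilon\in(0,1/2)$. There is a polynomial-time map from 3-CNF formulas $\varphi$ to instances of this problem, with $\Delta=1/n$ and with $P$ uniform on an explicit list of vectors. There is also a policy $\Pi$, which is given neither $\varphi$ nor $P$. For all large enough formulas and all $T\ge n^{12}$, $\Pi$ is safe and the following hold.*

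*(a) If $\varphi$ is unsatisfiable, then $\mathcal C^*(P)\le n^\varepsilon/\Delta$, and $\Pi$ has $R_T\le n^\varepsilon\log T/\Delta$.*

*(b) If $\varphi$ is satisfiable, then $\mathcal C^*(P)\ge n^{1-\varepsilon}/\Delta$, and every safe policy has $R_T\ge n^{1-\varepsilon}\log T/\Delta$.*

**Corollary 3.** *Approximating $\mathcal C^*(P)$ within a factor smaller than $n^{1-2\varepsilon}$ is NP-hard. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every polynomial-time policy that is safe at $T=n^{12}$ has regret at least $n^{1-2\varepsilon}/2$ times that of $\Pi$ on infinitely many instances.*

Both results are proved in Appendix E. The instance has a small core and many other arms. If $\varphi$ is unsatisfiable, an inequality bounds the mean of each other arm through the moments of the core, so only the core needs accurate estimation.

A satisfying assignment gives a vector that violates this inequality. That vector can receive positive probability without changing any pairwise marginal. Every arm outside the core must then be explored separately.

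## 7. Discussion

Complete adaptation to the joint distribution is possible in the limit, and it can be far better than adaptation to the covariance. It has two separate costs. Finding useful dependence can take $n^{\Omega(m)}$ exploratory rounds. Deciding what the observed dependence implies is NP-hard, already for pairs. In particular, unless $\mathrm P=\mathrm{NP}$, no efficiently computable formula such as (1) is close to tight on every instance.

Algorithm 1 shows what is statistically possible and is not meant for practice. We have not optimized its exponents. A natural next step is to restrict (4) to inequalities with short proofs, such as sums of squares, and to find the laws for which nothing is lost.

## Appendix A. Proof of Theorem 1 and Lemma 1

We use the divergence decomposition and the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Lemma 15.1 and Theorem 14.2). For any event $E$ of the history,

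$$
\sum_A\mathbb E_P[N_A]\,\mathrm{KL}(P_A\|Q_A)\ge-\log\big(2\,\mathbb P_P(E)+2\,\mathbb P_Q(E^c)\big). \tag{5}
$$

We also use the variational formula, over continuous functions $f$,

$$
\mathrm{KL}(P_A\|Q_A)=\sup_f\big\{\mathbb E_{P_A}f+1-\mathbb E_{Q_A}e^f\big\}. \tag{6}
$$

Write $Q^\kappa=(1-\kappa)Q+\kappa P$ for $\kappa\in(0,1)$. The divergence $\mathrm{KL}(P_A\|Q^\kappa_A)$ is finite, and by convexity it is at most $\mathrm{KL}(P_A\|Q_A)$.

**Step 1: The lower bound.** Suppose the lower limit is finite. Take a subsequence attaining it along which $\mathbb EN_A/\log T\to\alpha_A$ for all $A\ne A^*$.

If $Q\in\mathrm{Alt}(P)$, then $Q^\kappa\in\mathrm{Alt}(P)$ for small $\kappa$. Apply (5) to $Q^\kappa$ and $E=\{N_{A^*}\le T/2\}$. By consistency, both probabilities are at most $T^{-1+o(1)}$. Hence $\alpha$ is feasible in (3), which proves the lower bound. With (2), this also gives $\mathcal C^*(P)\lesssim nm/\Delta$.

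**Step 2: Every price is at least $\mathcal C^*(P)$.** Take a certificate with $G>0$ and a law $Q\in\mathrm{Alt}(P)$. Let $B$ be optimal under $Q$. Then (4) and (6) give $G\le\sum_A\pi_A\mathrm{KL}(P_A\|Q_A)$. So $\pi/G$ is feasible in (3), with objective $D/G$. It remains to prove Lemma 1.

**Step 3: A robust allocation.** Write $\mathcal C^*=\mathcal C^*(P)$, and take a feasible $\alpha$ with objective at most $\mathcal C^*+\varepsilon/4$. Set

$$
a=1\vee\sum_{A\ne A^*}\alpha_A,\quad\eta=\frac{\varepsilon}{8(\mathcal C^*+1)},\quad\rho=\frac\eta{3a},\quad\kappa=\frac{\rho\gamma}{8m},\quad\alpha_{A^*}=\frac2{(\kappa\rho)^2}.
$$

Fix $B\ne A^*$. Let $\ell(Q)=v_{A^*}(Q)-v_B(Q)$ and $\mathcal Q_B=\{Q:\ell(Q)\le0\}$. We claim that

$$
F(Q)\triangleq\sum_{A\in\mathcal A}\alpha_A\mathrm{KL}(P_A\|Q_A^\kappa)\ge1-\eta\quad\text{for all }Q\in\mathcal Q_B. \tag{7}
$$

We may assume $F(Q)\le1$. Pinsker's inequality and $\kappa\le1/2$ give $\mathrm{TV}(P_{A^*},Q_{A^*})\le\kappa\rho$. A maximal coupling of the coordinates in $A^*$ yields a law $Q'$ with $Q'_{A^*}=P_{A^*}$ and $\mathrm{TV}(Q,Q')\le\kappa\rho$. Thus $\ell(Q')\le2m\kappa\rho<\gamma$.

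Among laws with marginal $P_{A^*}$, the law $P^+$ minimizes $\ell$. So $\ell(P^+)<\gamma$, and Assumption 2 forces $\ell(P^+)\le-\gamma$. The mixture $Q''=(1-\rho)(Q')^\kappa+\rho P^+$ therefore satisfies

$$
\ell(Q'')\le2m\kappa\rho+2m\kappa-\rho\gamma<0,
$$

so $Q''\in\mathrm{Alt}(P)$.

Since $(Q')^\kappa\ge\kappa P$ and $\log u\le(u-1)_+$, replacing $Q^\kappa$ by $(Q')^\kappa$ increases each divergence by at most $\mathrm{TV}(Q,Q')/\kappa\le\rho$. Passing to $Q''$ adds at most $-\log(1-\rho)\le2\rho$. Feasibility of $\alpha$ gives $1\le F(Q)+3\rho a$, which is (7).

**Step 4: The bets.** Let $\bar a=\sum_{A\in\mathcal A}\alpha_A$, $\pi=\alpha/\bar a$ and $A^\circ=A^*$. For each $B$, we construct polynomials satisfying (4) with growth rate at least $(1-2\eta)/\bar a$. The price is then at most

$$
\frac{\mathcal C^*+\varepsilon/4}{1-2\eta}\le\mathcal C^*+\varepsilon.
$$

If $\mathcal Q_B$ is empty, take $f_{B,A}=1$. Suppose it is not empty.

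*Binary outcomes.* Let $\bar Q$ minimize the smooth convex function $F$ on $\mathcal Q_B$. Put $g_A=P_A/\bar Q_A^\kappa$, with $g_A=0$ where $P_A=0$. First-order optimality gives, for $Q\in\mathcal Q_B$,

$$
\sum_A\pi_A\mathbb E_Qg_A\le\sum_A\pi_A\mathbb E_{\bar Q}g_A\le1.
$$

The second inequality follows from $pq/((1-\kappa)q+\kappa p)\le(1-\kappa)p+\kappa q$.

Set $\theta=\eta/(2\bar a)$ and $f_{B,A}=\log((1-\theta)g_A+\theta)$, written as a multilinear polynomial. Then (4) holds. The growth rate is at least $F(\bar Q)/\bar a+\log(1-\theta)\ge(1-2\eta)/\bar a$.

Finally, $\theta\le e^{f_{B,A}}\le1/\kappa$. Since $a\le(\mathcal C^*+1)/\Delta$, the quantities $\bar a$, $1/\theta$ and $1/\kappa$ are polynomial in $n/(\varepsilon\Delta\gamma)$.

*Outcomes in $[0,1]$.* Consider $\sum_A\pi_A(\mathbb E_Pf_A+1-\mathbb E_Qe^{f_A})$. It is concave and continuous in the continuous functions $(f_A)$. It is affine and continuous in $Q$ on the weakly compact convex set $\mathcal Q_B$. By Sion's minimax theorem, (6) and (7), its sup-min is at least $(1-\eta)/\bar a$.

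By uniform approximation, some polynomials $(f_A)$ achieve at least $(1-2\eta)/\bar a$. Let $Z=\max_{Q\in\mathcal Q_B}\sum_A\pi_A\mathbb E_Qe^{f_A}$ and $f_{B,A}=f_A-\log Z$. Then (4) holds, and $\log Z\le Z-1$ gives the growth rate. ∎

## Appendix B. Proof of Theorem 2

Give cost $0$ to arms $1,\dots,m$, cost $\Delta$ to arm $m+1$, and cost $\sqrt\Delta$ to the remaining *spare* arms. For each set $S$ of $h$ spare arms, define two actions of size $m$:

$$
W_S=S\cup\{1,\dots,h+1\},\qquad W'_S=S\cup\{h+2,\dots,m+1\}.
$$

Let $P_S$ be uniform on the vectors with even parity on both sets.

The only nonempty sets whose parity is biased under $P_S$ are $W_S$, $W'_S$ and their symmetric difference $[m+1]$. By Fourier inversion, every action other than $W_S$ and $W'_S$ has a uniform marginal. This proves the claim about moments.

Under all these laws, $A^*=[m]$ and the smallest gap is $\Delta$. Each difference in Assumption 2 is either a nonzero multiple of $1/2$, or a multiple of $1/2$ minus a total cost in $[\Delta,1/4]$. Hence $\gamma\ge\Delta$.

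**Part (a).** If $Q\in\mathrm{Alt}(P_S)$, some arm $i>m$ has $\mathbb E_QX_i>1/2+b_i$.

If $i$ is spare, the action $\{2,\dots,m,i\}$ has divergence at least $2\Delta$, by Pinsker's inequality. Its gap is $\sqrt\Delta$.

If $i=m+1$, use the inequality

$$
x_{m+1}\le\bigoplus_{j\le m}x_j+\bigoplus_{j\in W_S}x_j+\bigoplus_{j\in W_S'}x_j,
$$

which holds on the whole cube. The first parity has mean $1/2$ under $Q$. So one of the other two equals $1$ with $Q$-probability more than $\Delta/2$. That event is null under $P_S$, so the corresponding action has divergence at least $\Delta/2$.

Give weight $1/(2\Delta)$ to each action of the first kind, and weight $2/\Delta$ to $W_S$ and $W'_S$. This is feasible in (3). The gaps of $W_S$ and $W'_S$ sum to at most $m\sqrt\Delta$, so the objective is at most $(n/2+2m)/\sqrt\Delta\le3n/\sqrt\Delta$.

For $P_0$, let $Q$ be the product law in which only the mean of arm $m+1$ changes, to $1/2+2\Delta$. Then $Q\in\mathrm{Alt}(P_0)$, and every divergence is at most $-\frac12\log(1-16\Delta^2)\le16\Delta^2$. Hence $\mathcal C^*(P_0)\ge1/(16\Delta)$.

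**Part (b).** Let $N$ be the integer part in the statement, so that $N\le T/2$. Let $E$ be the event that arm $m+1$ is played at most $N$ times. Under the law $Q$ just defined, actions without this arm have gap at least $\Delta$. Safety gives $\mathbb P_Q(E)\le2T^{-1/3}/\Delta\le2T^{-1/4}$.

The event $E$ depends on arm $m+1$ only through its first $N$ observations. By Cauchy–Schwarz,

$$
\mathbb P_{P_0}(E)^2\le\mathbb P_Q(E)\,(1-16\Delta^2)^{-N}\le2T^{-1/4}e^{32N\Delta^2}\le2T^{-1/8}\le\frac1{16}.
$$

So under $P_0$, with probability at least $3/4$, there are at least $N$ suboptimal rounds.

An action equals $W_S$ or $W'_S$ for at most one $S$. By averaging, for some $S$ the first $N$ suboptimal rounds include one of these two actions with probability at most $1/4$. With $P_0$-probability at least $1/2$, the policy therefore plays $N$ suboptimal rounds before playing either action. Until one of them is played, the history has the same law under $P_0$ and $P_S$. The regret on $P_S$ is thus at least $N\Delta/2$. ∎

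## Appendix C. Proof of Theorem 3

**Step 1: The general bound.** If $r<n$, use (2). Otherwise gaps are at most $2r$. Estimation takes at most $3r^{21}$ rounds, and the test takes $N\le2rL$. Together they cost at most $6r^{22}+4r^2L\le10L^2$.

If $A^\circ$ is not optimal, let $B$ be optimal. Given the estimation data, the variables $e^{f_{B,A_t}(\mathbf X_t)}$ are independent, with mean at most $1$ by (4). By Markov's inequality, the test accepts with probability at most $e^{-L}=1/T$. A wrong commitment thus contributes at most $2m$. Adding (2) proves the first claim.

**Step 2: Estimation.** Fix a certificate as in the theorem, and let $\Lambda_0$ be the maximum in its bound. Suppose first that $r\ge c_0\Lambda_0$, for a large universal constant $c_0\ge2$.

Let $\mathfrak E$ be the event that every empirical mean is within $\tau/3$ of its expectation. Each uses fresh samples, so Hoeffding's inequality gives $\mathbb P(\mathfrak E^c)\le6r^8e^{-2r/9}$. Assume that $\mathfrak E$ holds.

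An unselected observable monomial of degree at most $\hat k$ is divisible by a sampled monomial with estimate below $2\tau/3$. Outcomes lie in $[0,1]$, so its mean is at most $\tau$. Hence all estimates up to degree $\hat k$ are $\tau$-accurate.

Each selected monomial is a variable times a parent of mean at least $\tau/3$. Up to degree $k$, there are at most $3nH_k(P)/\tau\le3r^8$ of them. So $\hat k\ge k$.

For all certificates of degree at most $\hat k$ and size at most $r$, we obtain

$$
|\hat G-G|\le r^{-5},\qquad|\hat D-D|\le2r^{-5}. \tag{8}
$$

**Step 3: The chosen certificate.** The fixed certificate has $G\ge2/r$, so it is eligible. By (8) and $0\le D\le2r$, it satisfies $\hat D/\hat G\le D/G+3/r$.

Use primes for the chosen certificate. We have $G'\ge(1-r^{-4})\hat G'>0$, so its action is $A^*$. Moreover,

$$
0\le D'/\hat G'\le\min\{D/G+6/r,\ 2r^2\}.
$$

The expected regret of the test is therefore at most

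$$
ND'\le(D/G+8/r)L+2r.
$$

**Step 4: The test accepts.** For each $B$, the test statistic is a sum of $N\le2rL$ independent terms in $[-r,r]$. Its mean is at least

$$
(1+r^{-3})(1-r^{-4})L\ge L+\frac L{4r^3}.
$$

By Hoeffding's inequality and $|\mathcal A|\le2^r$, the test rejects with probability at most $2^re^{-L/(64r^9)}\le2^re^{-r^{15}/64}$.

**Putting it all together.** The probability of $\mathfrak E^c$ or of a rejection is $O(r^{-3})$. On these events, the test and the fallback cost $O(r^2L/\Delta)$. Estimation and wrong commitments cost $O(L/r)$. Thus

$$
R_T\le\frac DG\,L+O\Big(\frac L{r\Delta}\Big).
$$

Since $r\Delta\ge c_0/\varepsilon$, the last term is at most $\varepsilon L$ when $c_0$ is large enough.

If instead $r<c_0\Lambda_0$, then $L\le(c_0\Lambda_0+1)^{24}$. Since $\Lambda_0\ge2$, Step 1 bounds the whole regret by $\Lambda_0^c$. ∎

## Appendix D. Proof of Corollary 2

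Take the certificate of Lemma 1 with $\varepsilon/2$, and let $f=f_{B,A}$. By Möbius inversion, its coefficients of degree $j$ are at most $2^j\Lambda$ in absolute value. The certificate thus has degree at most $m$ and size at most $3^m\Lambda$. Theorem 3 and $H_m(P)\le(n+1)^m$ give the claim without sparsity.

In the sparse case, let $f^{\le s}$ be the part of $f$ of degree at most $s$. It agrees with $f$ on $s$-sparse vectors, and its coefficients have $\ell_1$-norm at most $K_0=(2m+1)^s\Lambda$. Define

$$
\tilde f(\mathbf x)=f^{\le s}(\mathbf x)-2K_0\sum_{J\subseteq A,\ |J|=s+1}\ \prod_{i\in J}x_i.
$$

If $\mathbf x$ has at most $s$ ones in $A$, then $\tilde f(\mathbf x)=f(\mathbf x)$. Otherwise $\tilde f(\mathbf x)\le-K_0\le f(\mathbf x)$. Replacing $f$ by $\tilde f$ therefore preserves (4), $G$ and $D$.

The new degree is at most $s+1$, and the new size is at most $K_0(1+2m^{s+1})$. Finally, $H_{s+1}(P)\le\mathbb E\,2^{\|\mathbf X\|_0}\le2^s$. Apply Theorem 3 with $\varepsilon/2$. Letting $\varepsilon\to0$ gives the two equalities. ∎

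## Appendix E. Proof of Theorem 4 and Corollary 3

**Step 1: The instance.** Let $\varphi$ have $M$ clauses, with $M$ large, and fix an integer $d>11/\varepsilon$. An *occurrence* is a literal together with its position in a clause. Two occurrences *conflict* if they lie in the same clause or are opposite literals. A *selection* is a set of occurrences without conflict. The formula is satisfiable exactly when some selection has size $M$.

The *core* consists of $O(M^2)$ arms:

- an arm $Z_o$ for each occurrence $o$;
- a flag $F_e$ for each $e\in[M+3]$;
- a pointer $J_{j,e}$ for each clause $j$ and each $e\in[M+3]$.

There is also a *target* arm $Y_S$ for each $S\subseteq[M]$ with $|S|=d$. Thus $n=\binom Md+O(M^2)$.

For $I\subseteq[M+3]$ and a selection $\sigma$, define the vector $\mathbf x(I,\sigma)$ by these rules:

- $Z_o=1$ exactly when $o\in\sigma$, and $F_e=1$ exactly when $e\in I$;
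- $J_{j,e}=1$ exactly when $I\ne\emptyset$, $e=\min I$, and $\sigma$ misses clause $j$;
- $Y_S=1$ exactly when $I=\{e\}$ for some $e\in S$.

Let $\Omega=\{M+1,M+2,M+3\}$. The law $P$ is uniform on the vectors $\mathbf x(I,\sigma)$ where $|\sigma|\le2$ and $I$ is either a singleton of $[M]$ or a nonempty subset of $\Omega$. Each has probability at least $p=1/(40M^3)$.

Set $\Delta=1/n$ and $b_i=\mathbb E_PX_i+\Delta$. For large $M$ we have $\Delta\le p/(4M^2)$. Every arm equals $0$ on some atom, so $b_i\le1$. The optimal action is $\emptyset$, and $\Delta(A)=|A|\Delta$.

**Step 2: An inequality.** Let $\mathcal G$ be a graph on the occurrences with no independent set containing one occurrence of every clause. Define

$$
V=\sum_j\Big(\sum_{o\in j}Z_o+\sum_eJ_{j,e}-1\Big)^2+\sum_{j,e}J_{j,e}(1-F_e)+\sum_{\{o,o'\}\in\mathcal G}Z_oZ_{o'}.
$$

This is a nonnegative integer on the cube. Suppose $V=0$ and all flags are $0$. Then all pointers are $0$, and the arms $Z_o$ describe an independent set of the excluded kind. Hence $V+\sum_eF_e\ge1$ everywhere. Multiplying by $Y_S$ gives

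$$
Y_S\le q_S+\sum_{e\notin S}Y_SF_e,\qquad\text{where }q_S=V+\sum_{e\in S}F_e. \tag{9}
$$

The polynomial $q_S$ is quadratic in the core arms, and its coefficients have $\ell_1$-norm $O(M^3)$.

If $\varphi$ is unsatisfiable, we may take $\mathcal G$ to be the conflict graph. Then $P$-almost surely $V=0$, $q_S=Y_S$, and $Y_SF_e=0$ for $e\notin S$.

**Step 3: The policy $\Pi$ and part (a).** Let $\lambda=\log(2n^2T)$.

1. Play each pair $\{Z_o,Z_{o'}\}$ for $\lceil\lambda/p\rceil$ rounds. Let $\mathcal G$ join the pairs that never showed $(1,1)$. Check the condition of Step 2 by exhaustive search. If it fails, run CUCB.
2. Play each pair of core arms $O(M^6\lambda/\Delta^2)$ times. Form plug-in estimates of the core means and of the means of the $q_S$.
3. Play each pair $\{Y_S,F_e\}$ with $e\notin S$ for $\lceil4(M+3)\lambda/\Delta\rceil$ rounds.
4. Commit to $\emptyset$ if the three conditions below hold, and run CUCB otherwise:
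   - no pair in item 3 showed $(1,1)$;
   - each core arm $i$ has estimate at most $b_i-\Delta/2$;
   - each $q_S$ has estimate at most $b_{Y_S}-\Delta/2$.

Under any law, two events hold together with probability at least $1-2/T$. First, all estimates in item 2 are $\Delta/4$-accurate. This follows from Hoeffding's inequality applied to each core monomial of degree at most two. Second, every pair in item 3 that never showed $(1,1)$ has probability at most $\Delta/(4(M+3))$ of showing it.

On these events, if $\Pi$ commits, (9) shows that no arm has mean above its cost. So the commitment is correct.

Exploration takes $O(M^{10}n^2\lambda)$ rounds, which is at most $n^3\log T$ for large $M$. With (2), this shows that $\Pi$ is consistent, and safe for $T\ge n^{12}$.

Suppose now that $\varphi$ is unsatisfiable and the law is $P$. Item 1 recovers the conflict graph with probability at least $1-1/T$. So $\Pi$ commits with probability at least $1-3/T$. Every round costs at most $2\Delta$, and therefore

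$$
R_T\lesssim\frac{M^{10}\lambda}\Delta+nM^2\lambda\lesssim\frac{M^{10}\log T}\Delta.
$$

For large $M$, this gives $R_T\le n^\varepsilon\log T/\Delta$. The bound on $\mathcal C^*(P)$ follows from Theorem 1.

**Step 4: Hiding a satisfying assignment.** Suppose $\sigma^*$ is a selection of size $M$, and let $\mathbf x^*=\mathbf x(\emptyset,\sigma^*)$. Set $w_2=1$, $w_1=2-M$ and $w_0=\binom{M-1}2$. Every polynomial $g$ of degree at most two in the indicator vector of $\sigma\subseteq\sigma^*$ satisfies

$$
g(\sigma^*)=\sum_{\sigma\subseteq\sigma^*,\ |\sigma|\le2}w_{|\sigma|}\,g(\sigma), \tag{10}
$$

as one checks on monomials. Define the signed measure

$$
\nu=\delta_{\mathbf x^*}+\sum_{\emptyset\ne I\subseteq\Omega}(-1)^{|I|}\sum_{\sigma\subseteq\sigma^*,\ |\sigma|\le2}w_{|\sigma|}\,\delta_{\mathbf x(I,\sigma)}.
$$

For fixed $I$, the vector $\mathbf x(I,\sigma)$ is affine in the indicator of $\sigma\subseteq\sigma^*$. So for any polynomial $g$ of degree at most two in the outcomes, (10) gives

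$$
\int g\,d\nu=\sum_{I\subseteq\Omega}(-1)^{|I|}g\big(\mathbf x(I,\sigma^*)\big).
$$

In the vectors $\mathbf x(I,\sigma^*)$ with $I\subseteq\Omega$, all pointers and targets are $0$. These vectors are thus affine in the indicator of $I$. The right side is a third difference of a quadratic, so it vanishes.

Since $2\Delta M^2\le p$, the measure $P'=P+2\Delta\nu$ is a probability law. It has the same pairwise marginals as $P$, and it gives mass $2\Delta$ to $\mathbf x^*$.

**Step 5: Part (b).** Let $Q^S$ be obtained from $P'$ by switching $Y_S$ to $1$ on the atom $\mathbf x^*$. Under $Q^S$, the action $\{Y_S\}$ has value $\Delta$. Every action without $Y_S$ has gap at least $\Delta$, and has the same marginal as under $P$.

On a pair $\{Y_S,i\}$, mass $2\Delta$ moves from $(0,x_i^*)$ to $(1,x_i^*)$. The first pattern has positive probability under $P'$, and hence under $P$. The second is realized by an atom $\mathbf x(\{e\},\sigma)$ of $P$ with $e\in S$, chosen as follows:

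- take $\sigma=\{o\}$ if $i$ is an arm $Z_o$ with $o\in\sigma^*$, and $\sigma=\emptyset$ otherwise;
- take $e\ne e'$ if $i$ is $F_{e'}$ or $J_{j,e'}$;
- take $e\notin S'$ if $i$ is another target $Y_{S'}$.

Both patterns thus have $P$-probability at least $p$. For every action $A$ containing $Y_S$,

$$
\mathrm{KL}(P_A\|Q^S_A)\le\frac{2(2\Delta)^2}{p/2}=\frac{16\Delta^2}p. \tag{11}
$$

We used $\mathrm{KL}\le\chi^2$, and data processing for the singleton.

Let $N_S$ count the rounds in which $Y_S$ is played. For a safe policy, both $\mathbb P_P(N_S\ge T/2)$ and $\mathbb P_{Q^S}(N_S<T/2)$ are at most $2T^{-1/3}/\Delta\le2T^{-1/4}$. By (5) and (11),

$$
\mathbb E_PN_S\ge\frac{p\log T}{128\Delta^2}.
$$

Summing over the targets gives, for large $M$,

$$
R_T\ge\Delta\sum_S\mathbb E_PN_S\ge\binom Md\frac{p\log T}{128\Delta}\ge\frac{n^{1-\varepsilon}\log T}\Delta.
$$

Likewise, each $Q^S$ lies in $\mathrm{Alt}(P)$. By (11), any feasible allocation in (3) gives weight at least $p/(16\Delta^2)$ to the actions containing $Y_S$. Hence $\mathcal C^*(P)\ge\binom Mdp/(16\Delta)\ge n^{1-\varepsilon}/\Delta$.

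**Step 6: Corollary 3.** The first claim follows from the two bounds on $\mathcal C^*(P)$.

For the second, take a polynomial-time policy that is safe at $T=n^{12}$, and put $\bar R=n^{1-\varepsilon}\log T/\Delta$. Its regret is at least $\bar R$ on all large satisfiable formulas. Suppose it is below $\bar R/2$ on all but finitely many unsatisfiable ones.

We can sample from $P$ and simulate the policy in polynomial time. The total gap incurred in a run lies in $[0,2\Delta T]$. Polynomially many runs therefore estimate the regret within $\bar R/8$ with probability at least $2/3$. This decides 3-SAT, so $\mathrm{NP}\subseteq\mathrm{BPP}$.

Otherwise, the regret is at least $\bar R/2$ on infinitely many unsatisfiable formulas. By part (a), this is at least $n^{1-2\varepsilon}/2$ times the regret of $\Pi$. ∎
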